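\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,tikz}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lem}[theorem]{\bf Lemma}
\def\qed{\hfill\rule[-1pt]{5pt}{5pt}\par\medskip}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calF}{\mathcal{F}}

\begin{document}
\title{Induced Paths and Leader Bounds in\\ Diffusively Coupled Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give short proofs of two theorems of Abbas, Shabbir, Yaz{\i}c{\i}o\u{g}lu and Akber on the strong structural controllability of undirected, diffusively coupled networks with $N$ nodes and diameter $D$, where $1\le D\le N-1$. The first says that a clique chain needs either $N-D-1$ or $N-D$ leaders. The second says that some network with these parameters needs at most $\lceil (N-1)/D\rceil$ leaders. Both upper bounds follow from one induction along an induced path, and the lower bound follows from an eigenvector with two nonzero entries. The proof of the second theorem shows that two leaders suffice whenever $D\ge2$. A separate argument gives the exact values when the coupling weights range over all positive numbers: a clique chain needs $N-D$ leaders, and the best network needs exactly two if $2\le D\le N-2$.
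\end{abstract}

\begin{IEEEkeywords}
Network controllability, leader selection, clique chains, induced paths.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{network} of diffusively coupled agents is steered by applying inputs at some of its nodes, called leaders. When the coupling weights are unknown, the leaders should make the network controllable for every choice of weights. This property is called strong structural controllability. The number of leaders it requires depends on the topology, and topologies that are well protected against noise and link failures can require many.

Abbas \textit{et al.} \cite{abbas} quantified this trade-off for networks with $N$ nodes and diameter $D$. The most robust such networks, in the sense of the Kirchhoff index, are clique chains \cite{ellens}. By \cite[Theorem 4.1]{abbas}, a clique chain with $D>2$ needs $N-D-1$ or $N-D$ leaders. By \cite[Theorem 5.7]{abbas}, a suitably designed network needs at most $\lceil (N-1)/D\rceil$.

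Our approach is to measure a network by its induced paths instead of its shortest paths. An induced path of length $p$ saves $p$ leaders, and a graph of small diameter can have an induced path through all of its nodes but one. The contributions are as follows.
\begin{enumerate}
\item We prove the clique chain theorem, for every $D\ge1$, directly from the definition of controllability (Section~\ref{sec:robust}).
\item We prove the bound $\lceil (N-1)/D\rceil$ for all $1\le D\le N-1$. The only graph that has to be constructed is a path with one additional node, and it is controlled by two leaders (Section~\ref{sec:design}).
\item When all positive weights are admissible, we find the exact number of leaders in both problems (Section~\ref{sec:exact}). The proofs in items 1 and 2 do not use this part.
\end{enumerate}
The paper \cite{abbas} also studies the edge-maximality and the Kirchhoff index of its particular construction. These properties are not part of the two theorems, and we do not revisit them.

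\subsection{Related Work}
The proofs in \cite{abbas} rely on two general rank bounds, one from equitable partitions \cite{zhang} and one from pseudo-monotonically increasing (PMI) sequences of distance vectors \cite{yaz}. The lower bound for clique chains is obtained by analyzing their maximal leader-invariant external equitable partitions. The bound $\lceil (N-1)/D\rceil$ is obtained by designing a PMI sequence, realizing it in a graph, adding edges, checking the diameter, and deleting nodes when $D$ does not divide $N-1$. We need neither rank bound and none of these steps. Our leader set for clique chains is, however, the one chosen in \cite[Lemma 4.5]{abbas}.

The closest later work, and the simplest earlier approach that we know, is that of Patel, Suresh and Abbas \cite{patel}. They replace distances by zero forcing \cite{aim} and invoke its connection with controllability \cite{monshizadeh}. For $k\ge2$ leaders they give a layered design, a design of diameter two, and a combination of these for diameters $2\le D\le N/k$. Their work thus already provides two-leader networks with $2\le D\le N/2$. For $k=2$, their second design is a fan, which is also our graph for $D=2$. We reach every diameter up to $N-2$ by attaching a tail to the fan. All followers then remain on one induced path, so there are no layers, no combination of designs, and no interleaved forcing order to verify.

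The two tools that we use are known, and we prove both in full. Lemma~\ref{lem:path} is the case of the zero forcing argument \cite{aim,monshizadeh} with a single forcing chain; a similar argument appears in the proof of \cite[Theorem 4]{qu}. The eigenvector supported on two twin nodes is a standard obstruction to controllability \cite{aguilar}, and an instance of the symmetry obstruction in \cite{rahmani}.

The value $N-D$ for clique chains, and the fact that only paths can be controlled by one leader, are mentioned in \cite{patel}. There the system matrix ranges over all symmetric matrices with the given off-diagonal pattern. Lower bounds for that class do not automatically hold for Laplacians, where zero forcing is only a sufficient condition (see \cite{qu}). In Section~\ref{sec:exact} we therefore prescribe an eigenvector and solve for positive weights on a tree. This inverse point of view is also taken, for Fiedler vectors, by Lin and Shirazi \cite{lin}.

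Section~\ref{sec:prelim} fixes the model, and Section~\ref{sec:background} proves the induced path lemma. Sections~\ref{sec:robust} and~\ref{sec:design} prove the two theorems. Section~\ref{sec:exact} gives the exact values, and Section~\ref{sec:con} concludes.

\section{Preliminaries, Network Measure and Problems}
\label{sec:prelim}
\subsection{Preliminaries}
Throughout, $\calG=(\calV,\calE)$ is a connected simple undirected graph with $N\ge2$ nodes. We write $\calN_u$ for the set of neighbors of $u$, $d(u,v)$ for the unweighted distance, and $D$ for the diameter. Thus $1\le D\le N-1$. A path is \emph{induced} if no two nonconsecutive nodes on it are adjacent in $\calG$. Every shortest path is induced.

Weights $w:\calE\to(0,\infty)$ define the symmetric \emph{Laplacian} $\calL$ by
\[
(\calL z)_u=\sum_{v\in\calN_u}w(u,v)(z_u-z_v).
\]
The unit vector of node $u$ is denoted by $e_u$.

\subsection{Network Controllability Measure}
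Let $\calV_L\subseteq\calV$ be the set of \emph{leaders}; the other nodes are \emph{followers}. The dynamics are $\dot x(t)=-\calL x(t)+\calB u(t)$, where the columns of $\calB$ are the vectors $e_\ell$ with $\ell\in\calV_L$. The \emph{controllable subspace} is
\[
\calR=\operatorname{span}\{\calL^je_\ell:\ \ell\in\calV_L,\ j\ge0\}.
\]
By the Cayley--Hamilton theorem, this is the range of the usual controllability matrix. Note that $\calL\calR\subseteq\calR$.

The pair $(\calG,\calV_L)$ is \emph{strong structurally controllable (SSC)} if $\calR=\mathbb{R}^N$ for every choice of weights. If $\calL z=\lambda z$, then by symmetry
\begin{equation}
\label{eq:eig}
z^T\calL^je_\ell=\lambda^jz_\ell .
\end{equation}
An eigenvector that vanishes on the leaders is therefore orthogonal to $\calR$. Its existence for even one choice of weights shows that the pair is not SSC.

\subsection{Problems}
Let $k_{min}(\calG)$ be the least size of a set $\calV_L$ for which $(\calG,\calV_L)$ is SSC. Let $k_{min}(N,D)$ be the minimum of $k_{min}(\calG)$ over graphs with $N$ nodes and diameter $D$. We consider two questions from \cite{abbas}.
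\begin{enumerate}
\item How large is $k_{min}(\calG)$ when $\calG$ is a clique chain?
\item How large is $k_{min}(N,D)$?
\end{enumerate}

\section{Background on Induced Paths and Maximally Robust Networks}
\label{sec:background}
\subsection{Upper Bound on the Number of Leaders based on Induced Paths}
\begin{lem}
\label{lem:path}
If $v_0,v_1,\ldots,v_p$ is an induced path in $\calG$, then $\calG$ is SSC with the $N-p$ leaders $\calV\setminus\{v_1,\ldots,v_p\}$.
\end{lem}

\emph{Proof --} Fix the weights, and call a node $u$ \emph{reached} if $e_u\in\calR$. All leaders are reached, including $v_0$. Suppose that $v_0,\ldots,v_i$ are reached, where $i<p$. Since the path is induced, every neighbor of $v_i$ other than $v_{i+1}$ is reached. Hence the vector $\calL e_{v_i}\in\calR$ equals $-w(v_i,v_{i+1})\,e_{v_{i+1}}$ plus a vector in $\calR$. The weight is nonzero, so $v_{i+1}$ is reached. By induction, $\calR=\mathbb{R}^N$. \qed

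Taking a shortest path of length $D$ gives, for every graph,
\begin{equation}
\label{eq:diam}
k_{min}(\calG)\le N-D.
\end{equation}

\subsection{Maximally Robust Networks}
\noindent\textbf{Definition} (\emph{Clique chain} \cite{ellens}) Partition $N$ nodes into nonempty sets $C_1,\ldots,C_{D+1}$ of sizes $n_1,\ldots,n_{D+1}$. Join distinct nodes $u\in C_i$ and $v\in C_j$ exactly when $|i-j|\le1$. The resulting graph has diameter $D$ and is denoted by $\calG_D(n_1,\ldots,n_{D+1})$.

\section{Controllability of Maximally Robust Networks}
\label{sec:robust}
The following is \cite[Theorem 4.1]{abbas}, without the restriction $D>2$.

\begin{theorem}
\label{thm:chain}
Every clique chain $\calG$ with $N$ nodes and diameter $D\ge1$ satisfies
\[
N-(D+1)\;\le\;k_{min}(\calG)\;\le\;N-D.
\]
\end{theorem}

\subsection{Proof of Theorem \ref{thm:chain}}
\subsubsection{Lower Bound}
Give every edge weight one. Two nodes $u,v$ of the same set $C_i$ are adjacent, and their other neighbors coincide. Hence
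\[
\calL(e_u-e_v)=(|\calN_u|+1)(e_u-e_v).
\]
By \eqref{eq:eig}, $u$ and $v$ cannot both be followers in an SSC pair. Each $C_i$ thus contains at most one follower, and there are at least $N-(D+1)$ leaders.

\subsubsection{Upper Bound}
This is \eqref{eq:diam}. \qed

\section{Maximally Controllable Networks}
\label{sec:design}
We now construct a graph of prescribed diameter that has an induced path through all nodes but one.

\subsubsection*{Graph Construction}
Let $2\le D\le N-2$ and put $m=N-D+1$, so that $3\le m\le N-1$. The graph $\calF$ consists of a path $v_1,\ldots,v_{N-1}$ and one further node $h$, which is adjacent to $v_1,\ldots,v_m$. Figure~\ref{fig:fan} gives an example.

\begin{figure}[htb]
\centering
\begin{tikzpicture}[x=0.85cm,y=1cm,
 dot/.style={circle,draw,inner sep=2pt}]
\node[dot,fill=black,label=above:{$h$}] (h) at (4,1.1) {};
\node[dot,fill=black,label=below:{$v_1$}] (v1) at (1,0) {};
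\foreach \i in {2,...,9}
 \node[dot,label=below:{$v_{\i}$}] (v\i) at (\i,0) {};
\draw (v1)--(v2)--(v3)--(v4)--(v5)--(v6)--(v7)--(v8)--(v9);
\foreach \i in {1,...,7} \draw (h)--(v\i);
\end{tikzpicture}
\caption{The graph $\calF$ for $N=10$ and $D=4$. The two leaders are black, whereas $\lceil (N-1)/D\rceil=3$.}
\label{fig:fan}
\end{figure}

The first assertion below is \cite[Theorem 5.7]{abbas}.

\begin{theorem}
\label{thm:design}
For all integers $1\le D\le N-1$,
\begin{equation}
\label{eq:main}
k_{min}(N,D)\le\left\lceil\frac{N-1}{D}\right\rceil .
\end{equation}
Moreover, $k_{min}(N,D)\le2$ if $D\ge2$.
\end{theorem}

\emph{Proof --} For $D=1$ take the complete graph, and for $D=N-1$ take the path. In both cases $N-D=(N-1)/D$, and \eqref{eq:diam} gives the result.

Otherwise take $\calF$. The nodes $h,v_1,\ldots,v_m$ are pairwise within distance two, and $d(v_1,v_m)=2$ because $m\ge3$. The rest of $\calF$ is a tail of $N-1-m=D-2$ edges attached at $v_m$. So all distances are at most $D$, and $d(v_1,v_{N-1})=D$. The path $v_1,\ldots,v_{N-1}$ is induced, so $\calF$ is SSC with the leaders $h$ and $v_1$ by Lemma~\ref{lem:path}. Finally, $2\le\lceil (N-1)/D\rceil$ because $D<N-1$. \qed

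\noindent\textbf{Remark 1 --} Besides positive weights, \cite{abbas} refers to arbitrary nonzero weights and to weights in an interval $[w_{min},w_{max}]\subset(0,\infty)$. Theorems~\ref{thm:chain} and~\ref{thm:design} hold under each of these conventions. Lemma~\ref{lem:path} uses only that the weights are nonzero, and the lower bound uses only that they can all be equal.

\section{Exact Numbers of Leaders}
\label{sec:exact}
The proofs of the two theorems are now complete. In this section we determine how tight they are. Here we use weights whose ratios may be large, so we make no claim for weights confined to a fixed interval.

\begin{theorem}
\label{thm:exact}
Suppose that all positive weights are admissible, and let $1\le D\le N-1$. Every clique chain $\calG$ with $N$ nodes and diameter $D$ has $k_{min}(\calG)=N-D$. Moreover,
\[
k_{min}(N,D)=
\begin{cases}
N-1 & \text{if } D=1,\\
2 & \text{if } 2\le D\le N-2,\\
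1 & \text{if } D=N-1.
\end{cases}
\]
In particular, equality holds in \eqref{eq:main} exactly when $D=1$ or $D\ge (N-1)/2$.
\end{theorem}

\subsection{Proof of Theorem \ref{thm:exact}}
Both of the missing lower bounds come from the next lemma. For $S\subseteq\calV$, write $z(S)=\sum_{u\in S}z_u$. For an edge $(a,b)$ of a tree $T$, let $T_{ab}$ be the set of nodes of $T$ on the side of $a$ when that edge is removed.

\begin{lem}
\label{lem:tree}
Let $T$ be a subgraph of $\calG$ that is a tree with at least one edge. Let $z\in\mathbb{R}^N$ vanish outside $T$, with $z(\calV)=0$. Suppose that
\begin{itemize}
\item[(i)] $(z_a-z_b)\,z(T_{ab})>0$ for every edge $(a,b)$ of $T$, and
\item[(ii)] for every node $u$ outside $T$, either $z$ vanishes on $\calN_u$ or $z$ takes both signs on $\calN_u$.
\end{itemize}
Then $z$ is an eigenvector of $\calL$ for some positive weights.
\end{lem}

Since $z(T_{ab})=-z(T_{ba})$, it suffices to check (i) for one orientation of each edge.

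\emph{Proof --} For each node $u$ outside $T$, use (ii) to choose positive weights on the edges from $u$ to $T$ so that $\sum_v w(u,v)z_v=0$, the sum being over those edges. Different nodes $u$ involve different edges. Give weight one to all remaining edges that are not edges of $T$, and let $\calL_0$ be the Laplacian of the edges weighted so far.

For every $\lambda$, the vector $y=\lambda z-\calL_0z$ vanishes outside $T$ and has $y(\calV)=0$. On the edges of $T$, set
\[
w(a,b)=\frac{y(T_{ab})}{z_a-z_b}.
\]
This is symmetric in $a$ and $b$, because $y(T_{ab})=-y(T_{ba})$. By (i), all these weights are positive once $\lambda$ is large enough. Fix a node $a$ of $T$, and let $b$ run over its neighbors in the tree. The sets $T_{ba}$ partition the other nodes of $T$, so
\[
\sum_b w(a,b)(z_a-z_b)=-\sum_b y(T_{ba})=y_a .
\]
Hence $\calL z=\calL_0z+y=\lambda z$. \qed

\subsubsection{Clique Chains}
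Suppose that a clique chain is SSC with fewer than $N-D$ leaders. By the proof of Theorem~\ref{thm:chain}, each $C_i$ contains exactly one follower $f_i$. Let $T$ be the path $f_1,\ldots,f_{D+1}$, and put
\[
z=\sum_{i=1}^{D}(-1)^i\,(e_{f_i}-e_{f_{i+1}}).
\]
Then $z(\calV)=0$, each entry $z_{f_i}$ has sign $(-1)^i$, and $z_{f_1}+\cdots+z_{f_i}=(-1)^i$ for $i\le D$. This gives (i). Every leader is adjacent to two consecutive followers, which gives (ii). So $z$ is an eigenvector for some positive weights. It vanishes on the leaders, and by \eqref{eq:eig} the pair is not SSC, a contradiction. Together with \eqref{eq:diam}, this proves $k_{min}(\calG)=N-D$.

\subsubsection{Arbitrary Graphs}
The only graphs with $D=1$ or $D=N-1$ are the complete graph and the path. Both are clique chains, so these cases are settled. For $2\le D\le N-2$, by Theorem~\ref{thm:design}, it remains to show that a single leader $\ell$ never suffices.

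The distances from $\ell$ take at most $D+1<N$ values. Let $r\ge0$ be least such that two or more nodes lie at distance $r+1$ from $\ell$, and let $c$ be the unique node at distance $r$. In a breadth-first spanning tree rooted at $\ell$, let $T$ be the subtree formed by $c$ and its descendants. Its nodes are exactly those at distance at least $r$, and $c$ has at least two children.

Put $z_u=\alpha\,(d(\ell,u)-r)$ on the branch of one child of $c$, put $z_u=-(d(\ell,u)-r)$ on the branches of the other children, and put $z_u=0$ elsewhere. Choose $\alpha>0$ so that $z(\calV)=0$. If $a$ is a child of $b$ in $T$, then $z_a-z_b$ and $z(T_{ab})$ both have the sign of $z_a$, which gives (i). The neighbors of a node outside $T$ lie within distance $r$ of $\ell$, where $z$ vanishes, which gives (ii). Since $z_\ell=0$, Lemma~\ref{lem:tree} and \eqref{eq:eig} show that $(\calG,\{\ell\})$ is not SSC. \qed

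\section{Conclusions}
\label{sec:con}
The two leader bounds of \cite{abbas} follow from two elementary facts: an induced path of length $p$ saves $p$ leaders, and twin nodes cannot both be followers. When all positive weights are admissible and $2\le D\le N-2$, the most robust networks need exactly $N-D$ leaders, while the most controllable ones need exactly two. The quantity $\lceil (N-1)/D\rceil$ is the best that full PMI sequences can certify \cite[Corollary 5.2]{abbas}, but it exceeds the true minimum whenever $2\le D<(N-1)/2$. Our arguments do not determine the least Kirchhoff index attainable with given $N$, $D$ and number of leaders, which would describe the trade-off between these two extremes.

\end{document}
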